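\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\psh}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{A Short Proof of the Inconsistency of Template Estimation
in the Quotient Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A template in a Hilbert space is moved by a random isometry and observed with
additive noise. Devilliers, Allassonnière, Trouvé and Pennec proved that the
bias of the Fréchet mean in the quotient space is a positive constant times
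the noise level, up to an error of twice the norm of the template. We give a
simpler proof of their full theorem. We minimize the variance over spheres
instead of half-lines, which leaves a single parabola, and we obtain all the
sign information from one inequality on the width of an orbit. The proof has
no case distinction and does not use that the noise is centered. As
by-products, we cover approximate minimizers, sharpen the upper bound, and
show that the constant in the lower bound is optimal.
\end{abstract}

\section{Introduction}

\subsection{General Introduction}

Signals, images and shapes are often averaged after being aligned with one
another. The least squares version of this procedure computes a Fréchet mean
in the quotient of the data space by a group. Alignment fits the noise along
with the signal, so the result may stay away from the template however many
data are available.

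Bigot and Charlier~\cite{BC11} bounded this error from below for discretized
curves and images. Miolane, Holmes and Pennec~\cite{MHP16} expanded it for
small Gaussian noise. Devilliers, Allassonnière, Trouvé and Pennec treated
isometric actions on Hilbert spaces in~\cite{DATP17a}, and their main theorem
in~\cite{DATP17b} gives the exact growth rate of the bias for large noise.
That theorem first appeared in the conference paper~\cite{DPA17}, and it is
our subject here.

The proofs in~\cite{DPA17} and~\cite{DATP17b} are essentially the same, and we
know of no simpler one. They find the norm of the Fréchet mean by minimizing
the variance on each half-line and then comparing the half-lines. Mixon,
Needham and Willey~\cite[Lemma~2.5]{MNW26} recently reproved this step for
finite groups and finite samples, by the same method.

\subsection{Settings and Notation}

We keep the framework of~\cite{DATP17b}. A group $G$ acts on a real Hilbert
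space $M$ \emph{isometrically}: each map $x\mapsto g\cdot x$ is linear and
preserves the norm. The group and the dimension are arbitrary. A point is
\emph{fixed} if no element of $G$ moves it.

\emph{Generative model:} one observes
\begin{equation}\label{model}
Y=\Phi\cdot t_0+\sigma\epsilon .
\end{equation}
Here $t_0\in M$ is the template, $\Phi$ is a random element of $G$, and
$\sigma>0$. The noise $\epsilon$ is independent of $\Phi$, with
$\E(\epsilon)=0$ and $\E(\|\epsilon\|^2)=1$. Its \emph{support} is the set of
points all of whose open neighborhoods contain $\epsilon$ with positive
probability.

\emph{Quotient space:} the orbit of $x$ is written $[x]$. The quotient
pseudo-distance and the variance are
\begin{equation*}
d_Q([x],[y])=\inf_{g\in G}\|x-g\cdot y\|,
\qquad
F(x)=\E\left(d_Q([x],[Y])^2\right).
\end{equation*}

\begin{Definition}
A \emph{Fréchet mean} of $[Y]$ is the orbit of a global minimizer $m_\star$ of
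$F$. Its \emph{consistency bias} is $CB=d_Q([t_0],[m_\star])$.
\end{Definition}

For a random variable $Z$ in $M$ with $\E(\|Z\|)<\infty$, we set
\begin{equation*}
h_Z(x)=\E\Big(\sup_{g\in G}\psh{x}{g\cdot Z}\Big),
\qquad
N(Z)=\sup_{\|v\|=1}h_Z(v).
\end{equation*}
The supremum over $G$ is a $\|x\|$-Lipschitz function of $Z$ that vanishes
at~$0$. It is therefore measurable and integrable.

\subsection{Questions and Contributions}

\emph{Questions:}
\begin{itemize}
\item How little is needed to prove that the bias grows linearly with $\sigma$?
\item Can the error term $2\|t_0\|$ of~\cite{DATP17b} be reduced?
\end{itemize}

\emph{Contribution:} Section~\ref{sec:proof} proves the theorem
of~\cite{DATP17b} from the definitions above, using only the triangle and
Cauchy--Schwarz inequalities. Section~\ref{sec:remarks} says which ideas come
from the original proof and which of its steps disappear.
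Section~\ref{sec:sharp} answers the second question. The proof of the theorem
does not depend on these last two sections.

\section{Inconsistency with an Isometric Action}

\subsection{Quantification of the Consistency Bias}
\label{sec:proof}

\begin{Theorem}[\cite{DPA17,DATP17b}]\label{main}
In the model~\eqref{model}, assume that the support of $\epsilon$ contains a
point which is not fixed. Then the constant
\begin{equation*}
K=N(\epsilon)=\sup_{\|v\|=1}\E\Big(\sup_{g\in G}\psh{v}{g\cdot\epsilon}\Big)
\end{equation*}
lies in $(0,1]$, and every Fréchet mean of $[Y]$ satisfies
\begin{equation}\label{bounds}
\sigma K-2\|t_0\|\leq CB\leq\sigma K+2\|t_0\|.
\end{equation}
In particular, provided Fréchet means exist, $CB=\sigma K+o(\sigma)$ as
$\sigma\to+\infty$.
\end{Theorem}

There are three steps:
\begin{itemize}
\item $2N(Z)$ bounds the expected width of the orbit of $Z$ in any direction.
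\item The best sphere for $F$ has radius $N(Y)$.
\item Deleting the template changes each of $CB$ and $N(Y)$ by at most
$\|t_0\|$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Widths.} Let $\|v\|=1$ and $g\in G$. Both $\psh{v}{Z}$ and
$\psh{v}{g\cdot Z}$ lie between $-\sup_{k\in G}\psh{-v}{k\cdot Z}$ and
$\sup_{k\in G}\psh{v}{k\cdot Z}$, so
\begin{equation}\label{width}
\E\big(|\psh{v}{g\cdot Z-Z}|\big)\leq h_Z(v)+h_Z(-v)\leq 2N(Z)\leq 2\E(\|Z\|).
\end{equation}
Thus $N(Y)\geq0$ and $0\leq K\leq\E(\|\epsilon\|)\leq1$. If $K$ were $0$, each
continuous function $y\mapsto\psh{v}{g\cdot y-y}$ would vanish almost surely
at $\epsilon$, hence on the support of $\epsilon$. Every point of the support
would then be fixed. So $K>0$.

\emph{Spheres.} Expanding the square gives $F(rv)=r^2-2r\,h_Y(v)+F(0)$ for
$r\geq0$ and $\|v\|=1$. Taking the infimum over $v$,
\begin{equation}\label{sphere}
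\inf_{\|x\|=r}F(x)=\big(r-N(Y)\big)^2+F(0)-N(Y)^2 .
\end{equation}
If $m_\star$ minimizes $F$, then $r=\|m_\star\|$ minimizes the left-hand side
over $r\geq0$. Hence $\|m_\star\|=N(Y)$.

\emph{Deleting the template.} For all $g\in G$ and $\|v\|=1$, the number
$\|t_0-g\cdot m_\star\|$ is within $\|t_0\|$ of $\|m_\star\|$, and
$\psh{v}{g\cdot Y}$ is within $\|t_0\|$ of $\psh{v}{g\cdot\sigma\epsilon}$.
Infima, suprema and expectations preserve such uniform bounds. Since
$N(\sigma\epsilon)=\sigma K$, we get
\begin{equation}\label{delete}
|CB-\sigma K|\leq\big|CB-\|m_\star\|\big|+\big|N(Y)-N(\sigma\epsilon)\big|
\leq2\|t_0\|.
\end{equation}
This is~\eqref{bounds}, and the asymptotic formula follows.
\end{proof}

\subsection{Remarks about Theorem~\ref{main} and Its Two Proofs}
\label{sec:remarks}

The idea of reaching the bias through $\|m_\star\|$, the formula
$\|m_\star\|=N(Y)$ and the estimates in~\eqref{delete} are due
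to~\cite{DPA17,DATP17b}. The expansion of the square is already
in~\cite{DATP17a}. Writing a width as the sum of two opposite values of a
support function is classical in convex geometry. The pairing
$\sup_g\psh{x}{g\cdot y}$ is now called max filtering, and its elementary
properties are collected in~\cite[Lemma~2]{CIMP22}.

The simplification concerns the following three arguments, which make up most
of the original proof.
\begin{itemize}
\item \emph{The optimization over half-lines.} There, one solves a constrained
quadratic problem in every direction $v$, obtains the surface of candidates
$\max(h_Y(v),0)\,v$, substitutes it back into $F$, and studies the maximizers
of $\max(h_Y(v),0)^2$. On a sphere, however, $F$ is affine in $h_Y(v)$. So the
single identity~\eqref{sphere} replaces all of this, and no optimal direction
is ever selected.
\item \emph{The removal of the positive part.} There, one shows that $h_Y$
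takes a nonnegative value on the unit sphere by using $\E(\epsilon)=0$ and
distinguishing whether $\E(\Phi\cdot t_0)$ vanishes. Here there is no positive
part, and no vector-valued expectation is taken.
\item \emph{The separate proof that $K>0$.} There, one builds a particular
direction, finds a ball of positive probability on which registration strictly
increases the inner product, and uses $\E(\epsilon)=0$ again. Here $K>0$,
$K\leq1$ and $N(Y)\geq0$ are all read from~\eqref{width}.
\end{itemize}

\begin{Remark}
The proof uses neither the centering of $\epsilon$ nor its independence
from~$\Phi$. For~\eqref{bounds} it needs only $M\neq\{0\}$ and
$\E(\|\epsilon\|^2)<\infty$. It therefore applies unchanged to the empirical
law of a sample $Y_i=\Phi_i\cdot t_0+\sigma\epsilon_i$, $1\leq i\leq n$, in
which the noise is generally not centered. Every empirical Fréchet mean
satisfies~\eqref{bounds} with $K$ replaced by
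$\sup_{\|v\|=1}\frac1n\sum_{i}\sup_g\psh{v}{g\cdot\epsilon_i}$.
\end{Remark}

The proof also gives a statement in which no Fréchet mean has to exist.

\begin{Corollary}\label{approx}
In the setting of Theorem~\ref{main}, every $x\in M$ satisfies
\begin{equation*}
\big|d_Q([t_0],[x])-\sigma K\big|\leq2\|t_0\|+\sqrt{F(x)-\inf F}.
\end{equation*}
\end{Corollary}

\begin{proof}
By~\eqref{sphere}, we have $\inf F=F(0)-N(Y)^2$ and
$(\|x\|-N(Y))^2\leq F(x)-\inf F$. Repeat~\eqref{delete} with $x$ in place of
$m_\star$, adding the term $\big|\|x\|-N(Y)\big|$.
\end{proof}

For instance, $x=t_0$ gives $F(t_0)-\inf F\geq(\sigma K-2\|t_0\|)^2>0$
whenever $\sigma K>2\|t_0\|$.

\subsection{Are the Bounds Optimal?}
\label{sec:sharp}

\begin{Proposition}\label{sharp}
In the setting of Theorem~\ref{main}, every Fréchet mean satisfies
\begin{equation*}
CB\leq\sqrt{\sigma^2K^2+\|t_0\|^2}.
\end{equation*}
If $\epsilon$ and $-\epsilon$ have the same law, it also satisfies
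$CB\geq\sigma K-\|t_0\|$.
\end{Proposition}

\begin{proof}
The supremum of a sum is at most the sum of the suprema, so $h_Z(x)$ and
$N(Z)$ are subadditive in $Z$. Put $r=\|m_\star\|=N(Y)$.

By~\eqref{sphere}, $F(m_\star)=F(0)-r^2$, which means that
$h_Y(m_\star)=r^2$. Since $\Phi\cdot t_0$ and $t_0$ have the same orbit,
subadditivity gives $r^2\leq h_{t_0}(m_\star)+\sigma Kr$. Therefore
\begin{equation*}
CB^2=r^2-2h_{t_0}(m_\star)+\|t_0\|^2
\leq2\sigma Kr-r^2+\|t_0\|^2\leq\sigma^2K^2+\|t_0\|^2 .
\end{equation*}

Now let the noise be symmetric. By independence,
$Y'=-(\Phi\cdot t_0)+\sigma\epsilon$ has the law of $-Y$. Changing $v$ into
$-v$ shows that $N(Y')=N(Y)=r$. Hence $2\sigma K=N(Y+Y')\leq2r$, and
$CB\geq r-\|t_0\|\geq\sigma K-\|t_0\|$.
\end{proof}

In the two examples below, $G=\{\pm\mathrm{Id}\}$ and $\Phi=\mathrm{Id}$, so
that $h_Z(x)=\E(|\psh{x}{Z}|)$.

\begin{Example}
Let $M=\R^2$ and $t_0=(1,0)$, and let $\epsilon=\pm(0,1)$ with equal
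probabilities. Then $K=1$ and $h_Y(x)=\max(|x_1|,\sigma|x_2|)$. For $\sigma>1$
the minimizers of $F$ are $\pm(0,\sigma)$, so $CB=\sqrt{\sigma^2+1}$. The
upper bound of Proposition~\ref{sharp} is attained.
\end{Example}

\begin{Example}
Let $M=\R$, $t_0=1$ and $0<p<1$. Let $Y=1/p$ with probability $p$, and $Y=0$
otherwise. This is the model~\eqref{model} with $\sigma^2=(1-p)/p$ and
$\epsilon=(Y-1)/\sigma$. As $N(Y)=\E(|Y|)=1$, the minimizers of $F$ are
$\pm1$. As $\sigma K=\E(|Y-1|)=2(1-p)$, we find
\begin{equation*}
CB=0=\sigma K-2(1-p)\|t_0\|.
\end{equation*}
Letting $p\to0$ shows that the factor $2$ in the lower bound
of~\eqref{bounds} cannot be decreased. For $p=1/2$ the noise is symmetric, and
the lower bound of Proposition~\ref{sharp} is attained.
\end{Example}

\section{Conclusions and Discussion}

The linear growth of the bias follows from three properties of the functional
$N$: it dominates half the expected width of the orbit, it gives the radius of
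the best sphere, and the template changes it by at most $\|t_0\|$. Together
with Proposition~\ref{sharp}, this yields
\begin{equation*}
\sigma K-2\|t_0\|\leq CB\leq\sqrt{\sigma^2K^2+\|t_0\|^2},
\end{equation*}
where the factor $2$ is optimal and the upper bound can be an equality.

The lower bound is empty for small noise, a regime studied
in~\cite{MHP16,DATP17a}. Moreover, \eqref{sphere} relies on the action being
isometric. We have not revisited the other results of~\cite{DATP17b}, which
concern the max-max algorithm and non-invariant distances.

\end{document}
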